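\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\Z}{\mathcal Z}
\newcommand{\D}{\mathcal D}
\newcommand{\J}{\mathbf J}
\newcommand{\Ccomp}{C_{\mathrm{comp}}}
\newcommand{\Lrec}{\mathcal L_{\mathrm{rec}}}
\DeclareMathOperator{\Leak}{Leak}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{Provably Stable Learning of Object-Centric Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Object representations can be identified without supervision by an auto-encoder whose decoder lets each pixel depend on one slot. Existing guarantees of this kind require a smooth model that has the true latent dimension and satisfies its constraints exactly. We remove these three requirements. For objects with at least two latent dimensions, we prove that the slot identification error of any Lipschitz auto-encoder is at most a constant times its expected loss, under one global assignment of objects to slots. The loss consists of the compositional contrast, the derivative of the reconstruction error, and a redundancy term that vanishes when the latent dimension is correct. The constant is polynomial in the problem parameters and has no separate dependence on the number of pixels or the size of the code. Objects may overlap and exchange pixels. The linear rate is optimal, and the zero-loss case recovers the theorem of Brady et al.\ (2023). We also show that their original objective is unstable on its own, and that a curvature bound on the reconstruction residual makes it stable.
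\end{abstract}

\section{Introduction}

A learner that stores each object of a scene in a separate slot can reuse what it knows about that object in other scenes. Unsupervised methods often find such representations \cite{locatello}, although nonlinear latent variable models are not identifiable in general \cite{hp}. Brady et al.~\cite{brady23} gave an explanation. Suppose that the generator is \emph{compositional} (each pixel responds to at most one slot) and \emph{irreducible} (no slot divides into independent parts). Then every diffeomorphic encoder with a compositional inverse recovers the slots. Later work extended this theorem to additive and higher-order interactions \cite{lachapelle,brady25}, and to locally invertible generators with slots of different sizes \cite{matthes}.

All of these results describe exact solutions. A trained network has positive loss, may have kinks, and usually has more latent dimensions than the data. A continuity argument does not bridge this gap. The existing proofs first match objects to slots at each scene, and then use continuity of the Jacobian to show that the matching never changes. If the loss is only small on average, the matching could change across a thin set of scenes at almost no cost. For a ReLU network, it could change across a set of measure zero.

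We show that such cheap changes are impossible once every object has two or more latent dimensions. This turns slot identifiability into an inequality that holds at every value of the loss.

\paragraph{Structure and Main Contributions.}
In \S\ref{sec:model} we replace compositionality and irreducibility of the generator by a single quantity, the \emph{irreducibility margin}. In \S\ref{sec:theory} we state our main result, a linear bound on the identification error in terms of the loss (Thm.~\ref{thm:main}). We deduce exact identifiability for non-smooth and overcomplete models (Cor.~\ref{cor:exact}) and a bound in terms of the usual reconstruction loss (Thm.~\ref{thm:rec}). After comparing with earlier work (\S\ref{sec:related}), we show that the linear rate is optimal and give counterexamples to three weakenings of the hypotheses (\S\ref{sec:examples}). The main technical step is a quantitative rigidity estimate for maps into a product (Prop.~\ref{prop:rigid}). Appx.~\ref{sec:proofs} contains all proofs.

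\paragraph{Notation.}
We write $[n]=\{1,\dots,n\}$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The Jacobian of $u$ is $\J u$; for Lipschitz $u$ it exists almost everywhere (a.e.). The area of the parallelogram spanned by $a,b$ is $|a\wedge b|$. Both $\EE$ and $\mathbb P$ refer to the uniform distribution on $[0,1]^d$.

\section{Generative Model}\label{sec:model}

A latent vector $z=(z_1,\dots,z_K)\in\Z=[0,1]^d$ has $K$ slots of dimensions $M_1,\dots,M_K$, with $d=\sum_kM_k$. Let $E_k\in\R^{d\times d}$ be the coordinate projection onto slot $k$. We observe $x=f(z)\in\R^N$, where $f$ is \emph{$L$-bi-Lipschitz} for some $L\ge1$:
\[
L^{-1}|z-z'|\le|f(z)-f(z')|\le L|z-z'| .
\]
The uniform distribution is only a reference. If the latents have a density between $p_{\min}>0$ and $p_{\max}$, the error bounds of Thm.~\ref{thm:main} hold for that distribution with an extra factor $p_{\max}/p_{\min}$. Objects may therefore be statistically dependent.

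\subsection{Slots and Pixel Ownership}

We recall the two conditions of \cite{brady23}, phrased for a single Jacobian.

\begin{definition}[Compositionality and Irreducibility]
Let $A\in\R^{N\times d}$ have rows $a_n$, and let $I_k=\{n:a_nE_k\ne0\}$. The matrix $A$ is \emph{compositional} if the sets $I_k$ are disjoint. It is then \emph{irreducible} if
$\rank A_{I_k}<\rank A_{S_1}+\rank A_{S_2}$
for every $k$ and every partition of $I_k$ into nonempty $S_1,S_2$. Here $A_S$ consists of the rows indexed by $S$.
\end{definition}

For $A=\J f(z)$ the sets $I_k$ may depend on $z$, so it appears that a pixel can pass from one object to another. Smoothness prevents this.

\begin{proposition}\label{prop:owner}
If $f:\R^d\to\R^N$ is $C^1$ and $\J f$ is compositional everywhere, then each pixel $f_n$ is a function of one fixed slot.
\end{proposition}

For $C^2$ maps this also follows from the additivity result of Lachapelle et al.~\cite{lachapelle}. Lipschitz generators are less constrained. A depth image $f_n(z)=\min_k\phi_{nk}(z_k)$, with Lipschitz $\phi_{nk}$, has a compositional Jacobian a.e., and its pixels change owner when one object moves in front of another.

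\subsection{A Margin for Irreducibility}

Rank is discontinuous, so we need another way to measure irreducibility. The rows of a reducible slot can be rescaled in two groups by a linear change of the latents. For an irreducible slot, only a common rescaling is possible.

\begin{definition}[Irreducibility Margin]
Let $\D=\operatorname{span}\{E_1,\dots,E_K\}$. For $A\in\R^{N\times d}$ and $X\in\R^{d\times d}$, put
\[
\Phi_A(X)=\sum_{n=1}^N|a_n\wedge a_nX|,\qquad
\gamma(A)=\inf_{X\notin\D}\frac{\Phi_A(X)}{\dist(X,\D)},
\]
where the distance is in operator norm.
\end{definition}

A compositional matrix of rank $d$ has positive margin if and only if it is irreducible (Lemma~\ref{lem:margin}). Adding rows can only increase the margin. It is therefore enough that the pixels which respond to a single object form an irreducible matrix of rank $d$. These pixels may vary with the scene, and the others may mix objects arbitrarily. We never assume that $f$ is compositional in our upper bounds.

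\section{Theory: Stable Slot Identifiability}\label{sec:theory}

The model has $\hat K$ slots of dimensions $m_1,\dots,m_{\hat K}$, with total dimension $m$ and coordinate projections $\hat E_j\in\R^{m\times m}$. These numbers need not match those of the generator. For an encoder $\hat g:f(\Z)\to\R^m$ and a decoder $\hat f:\R^m\to\R^N$, define the code and the residual by
\[
h=(h_1,\dots,h_{\hat K})=\hat g\circ f,\qquad r=\hat f\circ h-f .
\]
We call the auto-encoder \emph{$L$-Lipschitz} if $h$ and $\hat f$ are $L$-Lipschitz. Neither map has to be injective.

\begin{definition}[Loss]
The \emph{compositional contrast} of \cite{brady23} and the \emph{redundancy} of the code are
\[
\Ccomp(\hat f,\hat z)=\sum_{n=1}^N\sum_{i<j}
\Big|\frac{\partial\hat f_n}{\partial\hat z_i}(\hat z)\Big|\,
\Big|\frac{\partial\hat f_n}{\partial\hat z_j}(\hat z)\Big|,
\qquad
R(z)=\sum_{j=1}^{\hat K}\|(I-\Pi)\hat E_j\Pi\|_F .
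\]
Here $\Pi$ is the orthogonal projection onto the range of $\J h(z)$, and we set $R(z)=0$ if $\rank\J h(z)<d$. Call $z$ \emph{regular} if $f,h$ are differentiable at $z$ and $\hat f$ is differentiable at $h(z)$. At regular points the loss is
\[
\ell(z)=\min\big\{1,\ \|\J r(z)\|_F+\Ccomp(\hat f,h(z))+R(z)\big\},
\]
and elsewhere $\ell(z)=1$.
\end{definition}

The redundancy measures whether each inferred slot can move on its own within the set of codes, to first order. It vanishes identically when $m=d$.

\begin{definition}[Leakage]
The \emph{leakage} of $h$ under an assignment $\tau:[K]\to[\hat K]$ is
\[
\Leak_\tau(h)=\sum_{k=1}^K\EE\big\|(I-\hat E_{\tau(k)})\,\J h\,E_k\big\| .
\]
The assignment is \emph{admissible} if $\sum_{k:\tau(k)=j}M_k\le m_j$ for all $j$.
\end{definition}

Zero leakage means that object $k$ affects only slot $\tau(k)$. In the setting of \cite{brady23}, where $\hat K=K$ and all slots have the same dimension, the admissible assignments are the permutations. We write $z_{[j]}=(z_k)_{k:\tau(k)=j}$ for the objects assigned to slot $j$.

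\begin{theorem}\label{thm:main}
Let $f$ be $L$-bi-Lipschitz, with $M_k\ge2$ for all $k$, and let $(\hat g,\hat f)$ be an $L$-Lipschitz auto-encoder. For $\gamma_0\in(0,1]$, put
\[
\varepsilon=\EE\,\ell+\mathbb P[\gamma(\J f)<\gamma_0],\qquad
C=c\,K\sqrt d\,L^{50}/\gamma_0,
\]
where $c\ge1$ is an absolute constant. Then there is an assignment $\tau$ with the following properties.
\begin{enumerate}
\item[(i)] $\Leak_\tau(h)\le C\varepsilon$.
\item[(ii)] For each $j$ there are an $L$-Lipschitz map $\varphi_j$ and an $L^2$-Lipschitz map $\psi_j$ such that
\[
\EE\big|h_j(z)-\varphi_j(z_{[j]})\big|+\EE\big|z_{[j]}-\psi_j(h_j(z))\big|\le4dL^2C\varepsilon .
\]
\item[(iii)] If $4L^2C\varepsilon<1$, then $\tau$ is admissible.
\end{enumerate}
\end{theorem}

\paragraph{Proof Sketch.}
Divide the inferred slots into two groups, with codes $v$ and $w$. The margin implies that, at each scene, a given object moves only one of $v,w$, up to an error proportional to the loss. It remains to show that the same group moves at most scenes. Restrict to a two-dimensional square of latents of that object. Cut it by a family of level sets built from $v$ and another built from $w$. By the area formula, the levels can be chosen so that the two families never meet. Since the code nearly determines the scene, the resulting pieces are small. In the plane, this forces one family to contain a connected net that comes close to every point. The other code is almost constant along this net, and hence on the whole square. Repeating the argument on dyadic subsquares gives the linear rate. A Poincar\'e inequality makes the choice of group consistent across parallel squares.

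\paragraph{Implications for Object-Centric Learning.}
Part (ii) says that each inferred slot is approximately a function of its own objects, and that those objects can be read out from it. If no inferred slot is wide enough for two objects, an admissible $\tau$ is injective. Each object then has its own slot, and spare slots are nearly constant. Wider slots may hold several whole objects, but no object is split.

The theorem also prices overlap between objects. The true model has $h=\mathrm{id}$ and loss $\min\{1,\Ccomp(f,z)\}$. If the margin is at least $\gamma_0$ a.e., every $L$-Lipschitz model with no larger expected loss has leakage at most $C\,\EE\min\{1,\Ccomp(f,z)\}$. Thus overlap that is faint or rare causes a proportionally small error.

At zero loss, no uniform constants are needed.

\begin{corollary}\label{cor:exact}
Let $\Omega\subseteq\R^d$ be open and convex, and let $f:\Omega\to\R^N$ be locally bi-Lipschitz with $\gamma(\J f)>0$ a.e. Let $h:\Omega\to\R^m$ and $\hat f:\R^m\to\R^N$ be locally Lipschitz, with $\hat f\circ h=f$ and $\ell=0$ a.e. Suppose that all $M_k\ge2$, or that $h$ is $C^1$. Then there is an admissible $\tau$ such that each $h_j$ is a function of $z_{[j]}$ alone.
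\end{corollary}

Take $\Omega=\R^{KM}$, $\hat K=K$ and $m_j=M_k=M$. Then $\tau$ is a permutation, and if $h$ is a diffeomorphism, so are its factors. This is Theorem~1 of \cite{brady23}, with diffeomorphisms understood to be $C^1$, as its proof requires. The corollary additionally covers ReLU models, overcomplete codes, and generators whose pixels change owner.

\paragraph{Measuring Reconstruction.}
The objective in \cite{brady23} uses $\Lrec=\EE|r|^2$ in place of $\J r$. This alone is insufficient (Prop.~\ref{prop:counter}). It becomes sufficient under a curvature bound that still permits kinks.

\begin{theorem}\label{thm:rec}
In the setting of Thm.~\ref{thm:main}, suppose that a.e.\ $z$ is regular and has $\gamma(\J f(z))\ge\gamma_0$. Suppose that for each $i\in[d]$ the essential total variation of $\partial_ir$ along lines parallel to the $i$-th axis has mean at most $\Lambda$. Then, for some $\tau$,
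\[
\Leak_\tau(h)\le C\Big(\EE\,\Ccomp(\hat f,h(z))+\EE R+4d\,\Lrec^{1/2}+4d\,\Lambda^{1/2}\Lrec^{1/4}\Big).
\]
\end{theorem}

\section{Related Work}\label{sec:related}

\paragraph{Identifiability from Generator Structure.}
We take the problem, the two structural conditions and the contrast from Brady et al.~\cite{brady23}. Lachapelle et al.~\cite{lachapelle} identify blocks of additive decoders, and Brady et al.~\cite{brady25} allow interactions up to second order. The closest generalization is by Matthes et al.~\cite{matthes}. Their Type~D theorem allows local diffeomorphisms, unequal slots and fewer inferred slots, and they also treat sparsity criteria and interactions of any order. These theorems assume exact reconstruction, exact constraints, continuous Jacobians and the correct total dimension. Thm.~\ref{thm:main} needs none of these, and Cor.~\ref{cor:exact}, applied in product charts, gives the local Type~D theorem. We do not subsume the results based on other constraints, some of which identify strongly overlapping objects exactly. Our redundancy is similar in spirit to the compositional consistency of Wiedemer et al.~\cite{wiedemer}, which asks that recombined slots remain valid codes.

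\paragraph{Robust Representation Learning.}
Buchholz and Sch\"olkopf~\cite{buchholz} introduced rigidity estimates as a route to approximate identifiability, for generators close to local isometries. They also observed that identifiability within a dense function class is brittle; Prop.~\ref{prop:counter}(a) is an instance. Nelson et al.~\cite{nelson} obtain near-identifiability up to rigid motions, with an error governed by the decoder's bi-Lipschitz constant. Our error tends to zero with the loss for every fixed $L$.

\paragraph{Rigidity of Product Structure.}
Kleiner, M\"uller, Sz\'ekelyhidi and Xie~\cite{kmsx26} study maps on a product domain in $\R^n\times\R^n$ whose differential is a.e.\ invertible and preserves or swaps the factors. For $n\ge2$, such $W^{1,2}$ maps preserve or swap the factors globally. For $n=1$ this fails even for bi-Lipschitz maps. The threshold at dimension two is thus due to them, and their theorem supplies the global step of Cor.~\ref{cor:exact} for two equal slots of the correct size. Their approximate version, as stated in \cite[Thm.~1.3]{kmsx24}, concerns sequences, gives no rate, and assumes an asymptotic positive lower bound on the determinant. Prop.~\ref{prop:rigid} assumes Lipschitz bounds and approximate injectivity. In return it gives a linear rate, a polynomial constant and arbitrary target dimensions.

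\paragraph{Proof Techniques.}
Using a covering argument to turn a one-scale incompatibility into a linear estimate follows Ball and James~\cite{ball}. Cutting along spheres of generic radius is familiar from metric partitioning \cite{ckr}. The margin quantifies the classical link between the components of a matroid and the diagonal rescalings that preserve a subspace.

\section{Examples and Counterexamples}\label{sec:examples}

We now test how far Thm.~\ref{thm:main} could be improved. For invertible models of a compositional generator, it has a converse.

\begin{proposition}\label{prop:converse}
In the setting of Thm.~\ref{thm:main}, let $\hat K=K$, $m_j=M_k=M$ and $r=0$, and let $\J f$ be compositional a.e. Then $\EE\,\ell\le2KdL^8\Leak_\tau(h)$ for every permutation $\tau$.
\end{proposition}

When the margin is bounded below, small loss and small leakage are therefore equivalent up to constants. Small shears $h$ have small nonzero leakage, so $\varepsilon$ cannot be replaced by any $o(\varepsilon)$ in Thm.~\ref{thm:main}(i).

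\begin{proposition}\label{prop:counter}
\begin{enumerate}
\item[(a)] Let $f$ and $h:\Z\to\R^d$ be any bi-Lipschitz maps. There are uniformly Lipschitz decoders with $\Ccomp(\hat f,h(z))=0$ a.e.\ and $\sup|r|$ arbitrarily small. There are also uniformly Lipschitz $C^\infty$ decoders with $\Lrec+\EE\,\Ccomp(\hat f,h(z))$ arbitrarily small.
\item[(b)] Thm.~\ref{thm:main} is false if $R$ is omitted from the loss.
\item[(c)] Thm.~\ref{thm:main} is false for one-dimensional slots, even when $m=d=2$.
\end{enumerate}
\end{proposition}

In (a), $h$ may be a rotation that mixes all objects. Hence near-minimizers of the objective in \cite[Thm.~2]{brady23} can be completely entangled, even though its exact zeros identify the slots.

\section{Discussion}

\paragraph{Limitations of Theory.}
The dependence on $\varepsilon$ is optimal, but we have not optimized $C$, and it is far too large to certify a practical network. The quantitative results need a bounded latent box and a density bounded below. The bi-Lipschitz assumption excludes fully hidden objects, as well as domains containing two latent vectors that render the same scene. Evaluating $\J r$ and $R$ requires tangent directions of the data; Thm.~\ref{thm:rec} removes this need when $m=d$. We make no claim that training reaches a small loss.

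\paragraph{Extensions of Theory.}
The contrast enters the proof of Thm.~\ref{thm:main} only through the pointwise Lemma~\ref{lem:point}. Any other penalty satisfying an analogous inequality would inherit the global bound. Penalties on higher-order interactions are natural candidates.

\paragraph{Concluding Remarks.}
For objects with at least two latent dimensions, slot identifiability survives approximate training, non-smooth networks and overcomplete codes. Reconstruction must be controlled to first order, and extra capacity must not be used to copy information between slots.

\appendix
\section{Proofs}\label{sec:proofs}

\paragraph{Notation.}
For $U\subseteq[\hat K]$, let $\hat E_U=\sum_{j\in U}\hat E_j$. For $S\subseteq[d]$, let $\J_Su$ consist of the columns of $\J u$ indexed by $S$. The oscillation $\osc_\Gamma u$ is the diameter of $u(\Gamma)$. We use the following standard facts.
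\begin{itemize}
\item \emph{Area formula} \cite{federer}. If $\Psi:[0,1]^2\to\R^2$ is Lipschitz, its image has area at most $\int|\det\J\Psi|$.
\item \emph{Kirszbraun's theorem} \cite{federer}. A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.
\item \emph{Hex theorem} \cite{gale}. Colour the closed cells of a rectangular grid black or white. Call a sequence of cells a chain if consecutive cells intersect. Then a white chain joins top to bottom, or a black chain joins left to right. Also, a left--right path and a top--bottom path in a square must meet.
\item \emph{Poincar\'e inequality.} For Lipschitz $\theta$ on a unit cube of any dimension, $\operatorname{Var}\theta\le\pi^{-2}\EE|\nabla\theta|^2$.
\end{itemize}

We first relate the margin to irreducibility. Note that $\gamma$ is an infimum of continuous functions and hence measurable.

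\begin{lemma}\label{lem:margin}
A compositional matrix $A$ of rank $d$ is irreducible if and only if $\gamma(A)>0$. Moreover, $\gamma$ is continuous on the set of compositional matrices.
\end{lemma}
\begin{proof}
By compositionality, $\Phi_A(X+D)=\Phi_A(X)$ for $D\in\D$. Thus $\gamma(A)$ is the minimum of $\Phi_A$ over the compact set $\{X:\|X\|=\dist(X,\D)=1\}$. This gives continuity, and shows that $\gamma(A)>0$ exactly when $\Phi_A$ vanishes only on $\D$. Now $\Phi_A(X)=0$ means that $a_nX=\lambda_na_n$ for all $n$. Since $A$ has rank $d$, the rows in $I_k$ span the coordinate subspace of slot $k$.

Let $A$ be irreducible and $\Phi_A(X)=0$. If $\lambda_n$ were not constant on $I_k$, we could separate the rows with one eigenvalue from the other rows in $I_k$. Distinct eigenspaces are independent, so the two ranks would add, which is impossible. Hence $X$ acts as a scalar on each slot, and $X\in\D$.

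Conversely, suppose that the ranks add for a partition $I_k=S_1\cup S_2$. Let $X$ be the projection onto the span of the rows in $S_1$ along the span of all other rows. Then $\Phi_A(X)=0$ and $X\notin\D$.
\end{proof}

Next we show that, at a single scene, an object can move only one of two complementary groups of slots.

\begin{lemma}\label{lem:point}
Let $f$ be $L$-bi-Lipschitz and the auto-encoder $L$-Lipschitz. Let $f,h$ be differentiable at an interior point $z$, with $\gamma(\J f(z))\ge\gamma_0$ and $\gamma_0\in(0,1]$. Put $H=\J h(z)$. Then for all $k$ and $U\subseteq[\hat K]$,
\[
\min\{\|\hat E_UHE_k\|,\ \|\hat E_{U^c}HE_k\|\}\le8\sqrt d\,L^5\,\ell(z)/\gamma_0 .
\]
If $\ell(z)<1/(2L)$, then also $|H\xi|\ge|\xi|/(2L^2)$ for all $\xi\in\R^d$.
\end{lemma}
\begin{proof}
The minimum is at most $L$, so we may assume that $\ell=\ell(z)<1/(2L)$. Then $z$ is regular. Put $A=\J f(z)$, $B=\J\hat f(h(z))$ and $T=BH-A$, so that $\ell=\|T\|_F+\Ccomp+R$. We have
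\[
L|H\xi|\ge|BH\xi|\ge|A\xi|-|T\xi|\ge|\xi|/(2L).
\]
This proves the last claim, and the pseudoinverse satisfies $\|H^+\|\le2L^2$.

Let $P=H^+\hat E_UH$ and $\Delta=(I-\Pi)\hat E_U\Pi H$. Then
\[
\|P\|\le2L^3,\qquad\|\Delta\|_F\le LR,\qquad HP=\hat E_UH-\Delta .
\]
Consequently $AP=B\hat E_UH-G$, where $G=B\Delta+TP$ has $\|G\|_F\le L^2R+2L^3\|T\|_F$. Denote the rows of $B,T,G$ by $b_n,t_n,g_n$. Since $a_n=b_n\hat E_UH+b_n\hat E_{U^c}H-t_n$,
\[
a_n\wedge a_nP=(b_n\hat E_{U^c}H)\wedge(b_n\hat E_UH)-t_n\wedge(b_n\hat E_UH)-a_n\wedge g_n .
\]
We have $\sum_n|b_n\hat E_{U^c}|\,|b_n\hat E_U|\le\Ccomp$, as well as $\|B\hat E_UH\|_F\le\sqrt dL^2$ and $\|A\|_F\le\sqrt dL$. Summing over $n$ and using Cauchy--Schwarz gives
\[
\Phi_A(P)\le L^2\Ccomp+\sqrt dL^2\|T\|_F+\sqrt dL\|G\|_F\le3\sqrt dL^4\ell .
\]
So there is $D=\sum_kc_kE_k$ with $\|P-D\|\le3\sqrt dL^4\ell/\gamma_0$. The matrix
\[
(1-c_k)\hat E_UHE_k-c_k\hat E_{U^c}HE_k=\hat E_UHE_k-c_kHE_k=H(P-D)E_k+\Delta E_k
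\]
then has norm at most $4\sqrt dL^5\ell/\gamma_0$. Multiplying by $\hat E_U$ or $\hat E_{U^c}$ gives the same bound for each of the two terms on the left. Finally, $\max\{|1-c_k|,|c_k|\}\ge1/2$.
\end{proof}

The next three statements pass from single scenes to the whole latent space. In them, $\kappa\ge1$ is an integer, and $v,w,u$ are $\kappa$-Lipschitz maps from a cube to Euclidean spaces that satisfy
\begin{equation}\label{eq:sep}
|x-x'|\le|v(x)-v(x')|+|w(x)-w(x')|+|u(x)-u(x')|\qquad\text{for all }x,x'.
\end{equation}
The map $u$ will be the rescaled residual. We fix
\[
p=25\kappa,\qquad q=13\kappa p=325\kappa^2,\qquad\delta=1/q,\qquad\eta=\delta^6/2 .
\]

\begin{lemma}[Planar Dichotomy]\label{lem:planar}
Let the cube be $Q=[0,1]^2$. Suppose that $e\ge\min\{\|\J v\|,\|\J w\|\}+\|\J u\|$ a.e.\ and $\int_Qe\le\eta$. Then one of $\osc_Qv$, $\osc_Qw$ is at most $1/10$, and the other is at least $6/5$.
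\end{lemma}
\begin{proof}
\textbf{Step 1: $u$ is nearly constant.}
Fix $x,x'\in Q$. For $a\in Q$, consider the segment from $(1-\delta)x+\delta a$ to $(1-\delta)x'+\delta a$. It has length at most $\sqrt2$, and its endpoints are within $\sqrt2\delta$ of $x$ and $x'$. Integrate $\|\J u\|$ along it and average over $a$. Each point of the segment sweeps out a square of area $\delta^2$, so
\[
|u(x)-u(x')|\le2\sqrt2\kappa\delta+\sqrt2\,\delta^{-2}\eta\le4\kappa\delta .
\]

\textbf{Step 2: two disjoint families of walls.}
Let $x_1,\dots,x_{q^2}$ be the centres of the grid squares of side $\delta$, and define
\[
\Psi_{ij}(x)=\big(|v(x)-v(x_i)|,\ |w(x)-w(x_j)|\big).
\]
Then $|\det\J\Psi_{ij}|\le\|\J v\|\,\|\J w\|\le\kappa e$ a.e. By the area formula, the $q^4$ images $\Psi_{ij}(Q)$ have total area at most $q^4\kappa\eta<\kappa^2\delta^2$. Choose $(s,t)\in[\kappa\delta,2\kappa\delta]^2$ outside all of them. The compact sets
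\[
W_v=\bigcup_i\{x:|v(x)-v(x_i)|=s\},\qquad W_w=\bigcup_j\{x:|w(x)-w(x_j)|=t\}
\]
are then disjoint.

Suppose that a connected set $\Gamma$ avoids $W_v$. Pick a point of $\Gamma$ and its nearest centre $x_i$. At that point $|v-v(x_i)|<\kappa\delta\le s$, so $|v-v(x_i)|<s$ throughout $\Gamma$. Hence $\osc_\Gamma v\le4\kappa\delta$. The same holds for $W_w$ and $w$. By \eqref{eq:sep} and Step~1, a connected set that avoids both $W_v$ and $W_w$ has diameter at most $12\kappa\delta<1/p$.

\textbf{Step 3: a connected net.}
Divide $Q$ into $p$ horizontal strips of height $1/p$, and fix the leftmost vertical strip of width $1/p$. Take a square grid that refines these strips. Choose it so fine that the union of two intersecting cells never meets both $W_v$ and $W_w$. Colour a cell black if it meets $W_v\cup W_w$, and white otherwise.

By Step~2, no white chain joins the long sides of a strip. By the Hex theorem, each strip therefore contains a black chain joining its short sides. The vertical chain meets every horizontal chain, so the union $\Gamma$ of these chains is connected. Every point of $Q$ is within $1/p$ of $\Gamma$. By the choice of grid, either all cells of $\Gamma$ avoid $W_w$, or all avoid $W_v$.

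\textbf{Step 4: conclusion.}
By symmetry, assume that $\Gamma$ avoids $W_w$. Then
\[
\osc_Qw\le4\kappa\delta+2\kappa/p\le\tfrac4{325}+\tfrac2{25}<\tfrac1{10}.
\]
Step~1 gives $\osc_Qu<1/10$. Applying \eqref{eq:sep} to opposite corners yields $\osc_Qv\ge\sqrt2-1/5>6/5$.
\end{proof}

Applying the dichotomy at all scales controls the derivative.

\begin{lemma}\label{lem:dyadic}
In the setting of Lemma~\ref{lem:planar}, suppose that $\osc_Qw\le1/10$. Then the set $\{\|\J w\|>1/10\}$ has area at most $\eta^{-1}\int_Qe$.
\end{lemma}
\begin{proof}
Let $\mathcal B$ be the union of the closed dyadic squares on which the mean of $e$ exceeds $\eta$. The maximal such squares have disjoint interiors, so $\mathcal B$ has area at most $\eta^{-1}\int_Qe$.

Let $x\notin\mathcal B$, and take dyadic squares $Q=Q_0\supset Q_1\supset\cdots$ that contain $x$, where $Q_n$ has side $2^{-n}$. Dilating the domain and the targets by $2^n$ preserves \eqref{eq:sep}, the Lipschitz constants and the Jacobians. So Lemma~\ref{lem:planar} applies on each $Q_n$, and the number $o_n=2^n\osc_{Q_n}w$ is at most $1/10$ or at least $6/5$. Since $o_0\le1/10$ and $o_{n+1}\le2o_n$, induction gives $o_n\le1/10$ for all $n$.

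For any unit vector $\xi$, the square $Q_n$ contains two points that differ by $2^{-n}\xi$. If $w$ is differentiable at $x$, letting $n\to\infty$ gives $|\J w(x)\xi|\le1/10$.
\end{proof}

We can now prove the rigidity estimate. It exchanges a minimum and an expectation at a cost that is independent of all dimensions.

\begin{proposition}\label{prop:rigid}
Let $v,w,u$ be $\kappa$-Lipschitz on $[0,1]^d$ and satisfy \eqref{eq:sep}. Let $S\subseteq[d]$ with $|S|\ge2$. Then, with $c_0=10\cdot325^6$,
\[
\min\{\EE\|\J_Sv\|,\ \EE\|\J_Sw\|\}\le c_0\kappa^{15}\,
\EE\Big[\min\{\|\J_Sv\|,\|\J_Sw\|\}+\|\J_Su\|\Big].
\]
\end{proposition}
\begin{proof}
Let $e$ be the integrand on the right. Write $z=(x,y)$, where $x\in Q$ consists of two coordinates from $S$. Call $y$ \emph{good} if the three maps are differentiable at $(x,y)$ for a.e.\ $x$ and $\int_Qe(x,y)\,dx\le\eta$. The other $y$ have measure $p_b\le\eta^{-1}\EE e$. Lemma~\ref{lem:planar} applies to each good slice. Say that a good $y$ has \emph{type $v$} or \emph{type $w$} according to which map has oscillation at most $1/10$ on the slice. Let $p_v,p_w$ be the measures of the two types. By symmetry, assume that $p_v\le p_w$.

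\textbf{Step 1: type $v$ is rare.}
The function
\[
\theta(y)=\min\big\{1,\max\{0,\ \osc_Qv(\cdot,y)-\tfrac1{10}\}\big\}
\]
is $2\kappa$-Lipschitz. It equals $0$ on type $v$ and $1$ on type $w$. These are extreme values, so $\nabla\theta=0$ at a.e.\ good $y$. The Poincar\'e inequality gives
\[
p_vp_w\le\operatorname{Var}\theta\le4\kappa^2p_b/\pi^2\le\kappa^2p_b/2 .
\]
(If $d=2$, there is one slice and $p_vp_w=0$.) If $p_b\le1/2$, then $p_w\ge1/4$. Otherwise $p_v\le p_b$. In both cases, $p_v\le2\kappa^2p_b$.

\textbf{Step 2: slices of type $w$.}
Consider a point of differentiability in such a slice with $\|\J_xw\|\le1/10$. By \eqref{eq:sep}, $\|\J_Sv\|+\|\J_Su\|\ge9/10$ there. If $\|\J_Sw\|\le\|\J_Sv\|$, then $\|\J_Sw\|\le e$. Otherwise $e\ge9/10$, and $\|\J_Sw\|\le\kappa\le2\kappa e$. Lemma~\ref{lem:dyadic} bounds the area of the remaining points, so
\[
\int_Q\|\J_Sw\|\,dx\le(2\kappa+\kappa/\eta)\int_Qe\,dx\le\frac{2\kappa}\eta\int_Qe\,dx .
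\]

On all other slices we use $\|\J_Sw\|\le\kappa$. Altogether,
\[
\EE\|\J_Sw\|\le\frac{2\kappa}\eta\EE e+\kappa(p_v+p_b)\le\frac{5\kappa^3}\eta\EE e=c_0\kappa^{15}\EE e .\qedhere
\]
\end{proof}

Combining the pointwise and global estimates gives the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{(i)} Fix $k$, and let $S$ be the set of coordinates of slot $k$. For $U\subseteq[\hat K]$ put
\[
\mu(U)=\EE\|\hat E_U\,\J h\,E_k\|,\qquad v=L^2\hat E_Uh,\qquad w=L^2\hat E_{U^c}h,\qquad u=Lr .
\]
The residual is $2L^2$-Lipschitz, so these maps are $\kappa$-Lipschitz with $\kappa=\lceil2L^3\rceil\le3L^3$. They satisfy \eqref{eq:sep}, because
\[
|z-z'|\le L|f(z)-f(z')|\le L^2|h(z)-h(z')|+L|r(z)-r(z')| .
\]
Considering the cases $\ell<1$ and $\ell=1$ shows that $\|\J r\|\le2L^2\ell$ a.e. Use Lemma~\ref{lem:point} where $\gamma(\J f)\ge\gamma_0$, and $\|\J h\|\le L$ elsewhere. The expectation on the right of Prop.~\ref{prop:rigid} is then at most $10\sqrt dL^7\varepsilon/\gamma_0$. Hence, for an absolute constant $c_1\ge1$,
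\begin{equation}\label{eq:cut}
\min\{\mu(U),\mu(U^c)\}\le\beta:=c_1\sqrt dL^{50}\varepsilon/\gamma_0\qquad\text{for every }U .
\end{equation}
If $\mu([\hat K])\le\beta$, choose $\tau(k)$ arbitrarily. Otherwise, let $\tau(k)$ be the least $j$ with $\mu([j])>\beta$. Then $\mu([j-1])\le\beta$, and $\mu([j]^c)\le\beta$ by \eqref{eq:cut}. Since $\mu$ is monotone and subadditive, in both cases $\mu(\{\tau(k)\}^c)\le2\beta$. Summing over $k$ proves (i), with $c=2c_1$.

\textbf{(ii)} Let $F$ be Lipschitz. Resampling the coordinates in a set $S$ changes $F(z)$ by at most $\sum_{i\in S}\EE|\partial_iF|$ in expectation, as one sees by resampling them one at a time.

Now let $S$ be the set of coordinates of $z_{[j]}$. Let $z'$ be an independent copy of $z$, and put $z''=(z_S,z'_{S^c})$. Write $h_{-j}$ for the slots other than $j$, and define
\[
\alpha_1=|h_j(z)-h_j(z'')|,\qquad\alpha_2=|h_{-j}(z')-h_{-j}(z'')|,\qquad\alpha_3=|r(z')-r(z'')| .
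\]
The resampling bound gives
\[
\EE(\alpha_1+\alpha_2)\le\sum_{i\notin S}\EE|\partial_ih_j|+\sum_{i\in S}\EE|\partial_ih_{-j}|\le d\Leak_\tau(h),\qquad\EE\alpha_3\le2dL^2\varepsilon .
\]
For fixed $z'$, let $g:\R^N\to\R^S$ be an $L$-Lipschitz extension of the inverse of $f(\cdot,z'_{S^c})$. Set
\[
\varphi_j(s)=h_j(s,z'_{S^c}),\qquad\psi_j(y)=g\big(\hat f(y,h_{-j}(z'))-r(z')\big).
\]
These maps have the stated Lipschitz constants, and $|h_j(z)-\varphi_j(z_S)|=\alpha_1$. Since $z_S=g(\hat f(h(z''))-r(z''))$, we also have
\[
|z_S-\psi_j(h_j(z))|\le L^2(\alpha_1+\alpha_2)+L\alpha_3 .
\]
The sum of the two errors is thus at most $2L^2(\alpha_1+\alpha_2)+L\alpha_3$. The mean of this quantity over $(z,z')$ is at most $2dL^2C\varepsilon+2dL^3\varepsilon\le4dL^2C\varepsilon$. Fix a $z'$ for which its mean over $z$ is no larger.

\textbf{(iii)} Let $\lambda(z)=\sum_k\|(I-\hat E_{\tau(k)})\J h(z)E_k\|$. Then $\EE[2L^2\lambda+2L\ell]\le4L^2C\varepsilon<1$. So some interior point has $\lambda<1/(2L^2)$ and $\ell<1/(2L)$. There $H=\J h$ satisfies $|H\xi|\ge|\xi|/(2L^2)$, by the first display in the proof of Lemma~\ref{lem:point}, which does not use the margin. The matrix $H_0=\sum_k\hat E_{\tau(k)}HE_k$ has $\|H-H_0\|\le\lambda$, so it is injective. It maps the coordinates of $z_{[j]}$ into slot $j$. Hence $\tau$ is admissible.
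\end{proof}

We turn to the two consequences stated in \S\ref{sec:theory}.

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Every point of $\Omega$ is interior to a closed cube on which the Lipschitz hypotheses hold for some $L$; the decoder matters only on a ball containing the codes. Dilate all spaces so that this is a unit cube, which leaves the Jacobians unchanged. At a.e.\ $z$, apply Lemma~\ref{lem:point} with $\gamma_0=\min\{1,\gamma(\J f(z))\}$. For all $U$ and $k$, one of $\hat E_U\J hE_k$ and $\hat E_{U^c}\J hE_k$ vanishes at $z$.

If $M_k\ge2$, Prop.~\ref{prop:rigid} with $u=0$ gives \eqref{eq:cut} with $\beta=0$. If $h$ is $C^1$, the two vanishing sets are closed and cover the cube. They are disjoint because $\J h$ is injective. By connectedness one of them is the whole cube, and again \eqref{eq:cut} holds with $\beta=0$.

As in the previous proof, we obtain an admissible assignment with zero leakage on the cube. It is unique, since $\J hE_k\ne0$ a.e. The assignments thus agree on cubes with overlapping interiors, and hence throughout $\Omega$. So $h_j$ is locally independent of the coordinates outside $z_{[j]}$. Two points of $\Omega$ with the same $z_{[j]}$ are joined by a segment in $\Omega$, along which $h_j$ is constant.
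\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rec}]
We use a standard interpolation argument. Divide a line parallel to axis $i$ into $n$ intervals of length $1/n$. On one such interval $I$, let $\omega$ be the tent-shaped probability density, which vanishes at the endpoints and has $|\omega'|=4n^2$. Integration by parts gives $|\int_I\omega\,\partial_ir|\le4n^2\int_I|r|$. At a.e.\ point of $I$, the derivative $\partial_ir$ differs from this weighted mean by at most its variation $V_I$ on $I$. Hence
\[
\int_I|\partial_ir|\le4n\int_I|r|+V_I/n .
\]
Summing over the intervals and averaging over lines gives $\EE|\partial_ir|\le4n\rho+\Lambda/n$, where $\rho=\Lrec^{1/2}$. If $\rho>0$, take $n=\max\{1,\lceil\frac12\sqrt{\Lambda/\rho}\,\rceil\}$ to get $\EE|\partial_ir|\le4\rho+4\sqrt{\Lambda\rho}$. If $\rho=0$, then $r=0$. Now use $\|\J r\|_F\le\sum_i|\partial_ir|$ in Thm.~\ref{thm:main}(i).
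\end{proof}

It remains to prove the propositions of \S\ref{sec:model} and \S\ref{sec:examples}.

\begin{proof}[Proof of Proposition~\ref{prop:owner}]
Suppose that $a=\partial f_n/\partial z_k(z^0)\ne0$. Consider the set of values $y$ of the other slots for which $\partial f_n/\partial z_k(z^0_k,y)=a$. It is nonempty and closed. Near any such point $(z_k^0,y)$, this derivative is nonzero, so by compositionality $f_n$ depends only on $z_k$ in a small box. The set is therefore also open, and contains every $y$. If $\partial f_n/\partial z_l(z^1)\ne0$ for some $l\ne k$, then both derivatives are nonzero at any point with $z_k=z^0_k$ and $z_l=z^1_l$. This contradicts compositionality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
Since $r=0$, the map $h:\Z\to\R^d$ is bi-Lipschitz. Preimages of null sets are null, so a.e.\ $z$ is regular. With the notation used above, $B=AH^{-1}$, $\|H^{-1}\|\le L^2$ and $\ell\le\Ccomp$. As $\tau$ is a permutation, $\hat E_{\tau(k)}H_0=H_0E_k$. Hence $\|\hat E_{\tau(k)}H-HE_k\|\le2\lambda$, and
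\[
\|H^{-1}\hat E_{\tau(k)}-E_kH^{-1}\|\le2L^4\lambda .
\]
Each row satisfies $a_n=a_nE_k$ for some $k$, so $|b_n(I-\hat E_{\tau(k)})|\le2L^4\lambda|a_n|$. Its contribution to the contrast is at most
\[
\Big(\sum_{j\ne\tau(k)}|b_n\hat E_j|\Big)\Big(\sum_j|b_n\hat E_j|\Big)\le K\,|b_n(I-\hat E_{\tau(k)})|\,|b_n|\le2KL^6\lambda|a_n|^2 .
\]
Sum over $n$, use $\|A\|_F^2\le dL^2$, and take expectations.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
\textbf{(a)} Let $F=f\circ h^{-1}$ on $h(\Z)$. Choose $L'$ so that every $F_n$ is $L'$-Lipschitz for the maximum norm. For a finite $\sigma$-net $Y\subset h(\Z)$ in that norm, use McShane's extension formula:
\[
\hat f_n(\hat z)=\min_{y\in Y}\big(F_n(y)+L'|\hat z-y|_\infty\big).
\]
On $h(\Z)$ we have $F_n\le\hat f_n\le F_n+2L'\sigma$. The decoder is $\sqrt NL'$-Lipschitz for every $\sigma$. Each $\hat f_n$ is piecewise affine, and each piece depends on one coordinate. So the contrast vanishes outside a null set, whose preimage under $h$ is null. Mollification preserves the Lipschitz bound and converges uniformly, with Jacobians converging a.e. The smooth claim follows by dominated convergence.

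\textbf{(b)} Take slots $(a,b)$ and $(s,t)$, and let
\[
f=(a,\,b,\,a+b,\,s,\,t,\,s+t),\qquad h=\big((a,b,s),(s,t)\big),
\]
\[
\hat f\big((y_1,y_2,y_3),(y_4,y_5)\big)=(y_1,\,y_2,\,y_1+y_2,\,y_3,\,y_5,\,y_4+y_5).
\]
The constant matrix $\J f$ has positive margin by Lemma~\ref{lem:margin}. The residual and the contrast vanish. Yet $s$ affects both inferred slots, so every assignment has positive leakage.

\textbf{(c)} Kleiner et al.~\cite{kmsx26} construct a bi-Lipschitz map $h$ from a rectangle to $\R^2$ whose Jacobian is a.e.\ diagonal or antidiagonal, but which has neither the form $(h_1(z_1),h_2(z_2))$ nor the form $(h_1(z_2),h_2(z_1))$. Rescale the rectangle to $[0,1]^2$. Take $f=\mathrm{id}$, which has positive margin by Lemma~\ref{lem:margin}, and let $\hat f$ be a Lipschitz extension of $h^{-1}$. Almost every $z$ is regular, and $\J\hat f(h(z))=\J h(z)^{-1}$ is diagonal or antidiagonal. Thus $\varepsilon=0$ for small $\gamma_0$, but no permutation has zero leakage.
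\end{proof}

\end{document}
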